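# A Converse to Mills' Theorem for Linear Programs with Bounded Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the data of a linear program, including its matrix, be polynomials in $k$ parameters that range over a box, and suppose optimal levels and prices can be chosen uniformly bounded there. We determine, for every $k$, which functions occur as the optimal value. They are the functions built from affine functions by linear combinations and one nonlinear operation, the parallel sum $|\alpha||\beta|/(|\alpha|+|\beta|)$. They are also the values of matrix games with affine entries, and the continuous functions that satisfy a finite-difference form of Mills' formula on each of finitely many pieces. The main step shows that this class is closed under continuous selections. In particular, it contains every continuous piecewise polynomial function on the box, which is a version of the Pierce–Birkhoff conjecture with mixed strategies. For two parameters we give a test by iterated difference quotients, and a Lipschitz rational function that fails it.

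**Keywords:** linear programming, sensitivity analysis, optimal value function, optimal partition, matrix game, marginal value.

## 1 Introduction

We study the dual pair of linear programs

$$\min\{c(\theta)x : x\ge 0,\ A(\theta)x\ge b(\theta)\}\qquad \max\{yb(\theta) : y\ge 0,\ yA(\theta)\le c(\theta)\}.$$

The *levels* $x$ form a column vector, the *prices* $y$ form a row vector, and the entries of $A$, $b$ and $c$ are real polynomials in $\theta\in\mathbb R^k$. The optimal value is $z(\theta)$. The model case is $A(\theta)=A+\theta_1\,\delta A^1+\dots+\theta_k\,\delta A^k$ with the *rim* $(b,c)$ fixed.

When only the right-hand side varies, and does so affinely, we know exactly what $z$ can be: it is convex and piecewise linear, and every such function occurs. For matrix variation, the classical theory gives necessary conditions. Mills [15] and Williams [18] showed that, under regularity, the directional derivative of $z$ is the value of a game. Cramer's rule makes $z$ piecewise rational, and the pieces are studied in [4, 14, 17, 21]. Greenberg [6] examined when the optimal partition persists. Boveroux et al. [3] recently proved that optimizing $z$ over one parameter is NP-hard. These results do not say which rational pieces can occur, or how they can fit together where the partition changes.

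We answer both questions, for any number of parameters, when $\theta$ ranges over a box on which optimal levels and prices can be chosen bounded.

- The possible value functions are exactly the finite formulas in affine functions, linear combinations and the parallel sum (Theorem 1). Each is attained with a fixed rim and a matrix that is affine in $\theta$. It follows that the value of an $m\times n$ game has a formula with no case distinctions, in which every operation is Lipschitz.
- The pieces can fit together in any continuous way (Theorem 2). This yields a converse to Mills' theorem: continuity and a piecewise finite-difference form of his formula characterize the value functions.
- The pieces themselves are restricted. Difference quotients of value functions are again value functions (Theorem 3). For two parameters this leads to a complete test (Theorem 4), which some Lipschitz rational functions fail.

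The results are qualitative: we do not bound the size of the formulas or programs.

The closest converse theorems we know concern piecewise affine solution maps [7] and the value of a Markov decision process as a function of its discount factor [10]. Theorem 2 is related to the Pierce–Birkhoff conjecture, which asserts that every continuous piecewise polynomial function is a maximum of minima of polynomials. That is the maximin, in *pure* strategies, of a matrix of polynomials. Mahé [12] proved it for $k\le2$; see [13] for further results, including representations with denominators. We show that on a box the statement holds for all $k$ with *mixed* strategies. We neither use nor decide the conjecture itself.

Several ideas come from elsewhere. The parallel sum is from network theory [2]. Passing from a nonnegative factorization to a linear program follows Yannakakis [20]. The link between difference identities and the operation $\beta\gamma/\alpha$ parallels Lipman's work on strict closures and Arf rings [11]. Blow-ups were applied to the two-dimensional Pierce–Birkhoff problem in [1]. The one deep result we use is resolution of singularities [8, 9, 19].

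Section 2 gives the definitions and states the two main theorems. Section 3 contains the linear algebra, and Section 4 joins the pieces. Section 5 treats marginal values and the two-parameter test, which Section 6 illustrates.

## 2 Technical Background

Throughout, $K\subset\mathbb R^k$ is a *box*, a product of compact intervals of positive length. The LP has *bounded optima* on $K$ if there is a constant $R$ such that, for each $\theta\in K$, some optimal pair $x(\theta),y(\theta)$ has norms at most $R$. The chosen pair need not be continuous, basic or interior.

This condition holds if both optimality regions are nonempty and bounded at every $\theta\in K$ [16, 18]. It is a uniform version of the hypothesis on limit points under which Mills' theorem is stated in [6].

**Example 1** For a matrix $M$, let $\operatorname{val}M=\min_x\max_y\,yMx$, where $x$ and $y$ are probability vectors. This is the optimal value of

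$$\min\{v^+-v^- :\ x,v^+,v^-\ge0,\ \ (v^+-v^-)\mathbf 1-Mx\ge0,\ \ \mathbf 1^Tx\ge1,\ \ -\mathbf 1^Tx\ge-1\}.$$

The rim is constant. Optimal strategies, with the positive and negative parts of the value, give optimal levels and prices. So if $M$ is polynomial in $\theta$, this LP has bounded optima on every box.

The *parallel sum* of two real numbers is

$$\alpha:\beta\ \stackrel{\rm def}{=}\ \frac{|\alpha|\,|\beta|}{|\alpha|+|\beta|}\ =\ \operatorname{val}\begin{pmatrix}|\alpha|&0\\0&|\beta|\end{pmatrix},\qquad 0:0=0.$$

It is Lipschitz and positively homogeneous. A *formula class* on a set is a vector space of bounded real functions that contains the constants and is closed under the parallel sum. Let $\mathcal F(K)$ be the smallest formula class on $K$ that contains $\theta_1,\dots,\theta_k$. Its members are continuous.

**Lemma 1** *Let $\mathcal C$ be a formula class, let $\alpha,\beta,\gamma\in\mathcal C$, and let $R,\varepsilon>0$.*

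1. *$\mathcal C$ is closed under absolute value, maximum and minimum.*
2. *Some member of $\mathcal C$ equals $\beta\gamma/\alpha$ wherever $\alpha>0$ and $|\beta|,|\gamma|\le R\alpha$.*
3. *$\mathcal C$ is closed under products, and some member equals $1/\alpha$ wherever $|\alpha|\ge\varepsilon$.*
4. *Let $g_i,w_i\in\mathcal C$ for $i=1,\dots,N$, with $w_i\ge0$ and $\sum w_i\ge\varepsilon$. If $f=g_i$ wherever $w_i>0$, then $f\in\mathcal C$.*

**Proof:** Part 1 follows from $|\alpha|=2(\alpha:\alpha)$. Where $\alpha>0$ and $|\beta|\le\alpha$,

$$\beta^2/\alpha=\alpha-2\,[(\alpha+\beta):(\alpha-\beta)].$$

Apply this to the pairs $(2R\alpha,\ \beta+\gamma)$ and $(2R\alpha,\ \beta-\gamma)$, and subtract, to get part 2. Products are the case $\alpha=1$, and $1/\alpha=\alpha\cdot(1\cdot1/\alpha^2)$. In part 4, $f=\sum w_ig_i/\sum w_i$. □

Thus $\mathcal F(K)$ contains the polynomials. Membership in it is also *local*: a function that agrees near each point of $K$ with some member is itself a member. To see this, use compactness and part 4 with weights $\max\{0,\varepsilon_i-\|\theta-p^i\|_\infty\}$.

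We now put Mills' formula in finite form. Let $s=Ax-b$ and $d=c-yA$ be the surplus and reduced costs of the chosen optimal pair, and let $L_\theta(x,y)=c(\theta)x+yb(\theta)-yA(\theta)x$. For $\theta,\tau\in K$,

$$L_\theta(x(\theta),y(\tau))=z(\theta)-y(\tau)s(\theta),\qquad L_\tau(x(\theta),y(\tau))=z(\tau)+d(\tau)x(\theta).$$

Hence

$$z(\theta)-z(\tau)=(L_\theta-L_\tau)(x(\theta),y(\tau))+y(\tau)s(\theta)+d(\tau)x(\theta).\tag{1}$$

The last two terms are nonnegative. The *optimal partition* records which levels and which prices are positive in some optimal solution [5, 6]. By complementary slackness, both terms vanish when $\theta$ and $\tau$ have the same optimal partition. With a fixed rim, what remains is

$$z(\theta)-z(\tau)=-y(\tau)\,[A(\theta)-A(\tau)]\,x(\theta).$$

The shape of this equation can be described without reference to an LP. For $S\subseteq K$, define three sets of functions on $S\times S$:

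- $\mathcal R(S)$ is the ring of finite sums $\sum_l u_l(\tau)v_l(\theta)$ with all $u_l,v_l$ bounded;
- $\mathcal P(S)$ is the set of such sums with all $u_l,v_l\ge0$;
- $\mathcal I(S)$ is the ideal of $\mathcal R(S)$ generated by $\theta_1-\tau_1,\dots,\theta_k-\tau_k$.

Write $\Delta f=f(\theta)-f(\tau)$. We say $f$ satisfies a *Mills identity* on $S$ if $\Delta f\in\mathcal I(S)$. Equivalently,

$$f(\theta)-f(\tau)=u(\tau)\,[D(\theta)-D(\tau)]\,v(\theta)\qquad\text{for all }\theta,\tau\in S,$$

where $u$ and $v$ are bounded row and column vectors, and the matrix $D$ is linear in $\theta$. Every polynomial satisfies a Mills identity on $K$.

**Theorem 1** *For a box $K\subset\mathbb R^k$ and a function $f:K\to\mathbb R$, the following are equivalent.*

- (a) *$f$ is the optimal value of an LP with polynomial data and bounded optima on $K$.*
- (b) *$f(\theta)=\operatorname{val}(M_0+\theta_1M_1+\dots+\theta_kM_k)$ on $K$, for some real matrices $M_i$.*
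- (c) *$f\in\mathcal F(K)$.*
- (d) *$f$ is continuous, and $K$ is a union of finitely many sets, on each of which $f$ satisfies a Mills identity.*

A function $f$ is a *selection* from $g_1,\dots,g_N$ if $f(\theta)\in\{g_1(\theta),\dots,g_N(\theta)\}$ at each point.

**Theorem 2** *On a box $K$, every continuous selection from finitely many members of $\mathcal F(K)$ belongs to $\mathcal F(K)$.*

Two implications of Theorem 1 are already at hand. Example 1 gives (b) ⇒ (a). Under (a), the first term on the right of (1) lies in $\mathcal I(K)$. So $z(\theta)-z(\tau)\ge-C\|\theta-\tau\|$ for a constant $C$, and by symmetry $z$ is Lipschitz. Moreover, $z$ satisfies a Mills identity on each set where the optimal partition is constant. This proves (a) ⇒ (d). It remains to prove (c) ⇒ (b) and (d) ⇒ (c).

## 3 Games and Elimination

Both remaining implications start from one observation. Let $f$ be bounded on $S$, with $\Delta f\in\mathcal I(S)+\mathcal P(S)$. That is,

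$$f(\theta)-f(\tau)=u(\tau)[D(\theta)-D(\tau)]v(\theta)+\lambda(\tau)s(\theta),$$

with bounded vectors $u,v$ and bounded vectors $\lambda,s\ge0$. Put

$$\xi(\theta)=\big(f(\theta),\ 1,\ D(\theta)v(\theta),\ v(\theta),\ s(\theta)\big),$$

and let $V$ be the linear span of $\{\xi(\theta):\theta\in S\}$. For every $\xi=(\phi,\eta,w,v,s)\in V$ and every $\tau\in S$,

$$\phi=f(\tau)\,\eta+u(\tau)\,[w-D(\tau)v]+\lambda(\tau)\,s.\tag{2}$$

Indeed, (2) is linear in $\xi$ and holds at each $\xi(\theta)$.

**Lemma 2** *Every $f\in\mathcal F(K)$ is the value on $K$ of a matrix game whose entries are affine in $\theta$.*

**Proof:** Take $S=K$, and let $\mathcal K$ be the set of bounded $f$ with $\Delta f\in\mathcal I+\mathcal P$. Interchanging $\theta$ and $\tau$ preserves $\mathcal I$ and $\mathcal P$ and negates $\Delta f$. So $\mathcal K$ is a vector space, and it contains the affine functions.

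The set $\mathcal P$ is closed under sums and products, and $\mathcal R=\mathcal P-\mathcal P$. Therefore $q\,\Delta f\in\mathcal I+\mathcal P$ whenever $q\in\mathcal R$ and $f\in\mathcal K$.

Let $M$ be a matrix with entries in $\mathcal K$. Let $g=\operatorname{val}M$, and choose optimal strategies $x(\theta),y(\theta)$. The vectors $s=g\mathbf 1-Mx$ and $d=yM-g\mathbf 1^T$ are bounded and nonnegative. As in (1),

$$\Delta g=y(\tau)\,\Delta M\,x(\theta)+y(\tau)s(\theta)+d(\tau)x(\theta),$$

so $g\in\mathcal K$. Since $|\alpha|=\operatorname{val}\binom{\alpha}{-\alpha}$, and $\alpha:\beta$ is the value of a diagonal game, $\mathcal K$ is a formula class. Thus $\mathcal F(K)\subseteq\mathcal K$.

Now let $f\in\mathcal K$, and construct $V$ as above. Let $R$ bound the entries of $\xi(\theta)$ and $u(\theta)$. Consider the game in which the minimizer and the maximizer choose, respectively, from the polytopes

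$$\{\xi\in V:\ \eta=1,\ s\ge0,\ \|\xi\|_\infty\le R\}\qquad\text{and}\qquad\{u:\|u\|_\infty\le R\},$$

with payoff $\phi-u\,[w-D(\theta)v]$.

The choice $\xi(\theta)$ makes the payoff equal to $f(\theta)$ for every $u$. By (2), the choice $u(\theta)$ makes it $f(\theta)+\lambda(\theta)s\ge f(\theta)$ for every $\xi$. So the value is $f(\theta)$. The polytopes do not depend on $\theta$, and the payoff is affine in each of $\xi$, $u$ and $\theta$ separately. The matrix of payoffs at pairs of vertices is the required game. □

This proves (c) ⇒ (b). The next lemma concerns equations $Bx=b$, $yB=c$, such as those of the active submatrix in [6]. The matrix may be rectangular, and its rank may vary with $\theta$.

**Lemma 3** *Let $B,b,c$ have entries in $\mathcal F(K)$. Suppose that on $S\subseteq K$ there are bounded $x(\theta)$ and $y(\theta)$ with $Bx=b$ and $yB=c$. Then $cx$ is, on $S$, a selection from finitely many members of $\mathcal F(K)$.*

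**Proof:** We use Gaussian elimination with complete pivoting, by induction on the size of $B$. Where $B$ is empty or zero, $cx=yBx=0$.

Split the rest of $S$ into finitely many sets, according to the position and sign of an entry of $B$ of largest absolute value. Consider one of these sets, and say the entry is $B_{11}$. If $\|x\|_1,\|y\|_1\le R$, the equations give $|b_i|,|c_j|\le R|B_{11}|$. By Lemma 1(2), the function $c_1b_1/B_{11}$ and the functions

$$B'_{ij}=B_{ij}-\frac{B_{i1}B_{1j}}{B_{11}},\qquad b'_i=b_i-\frac{B_{i1}b_1}{B_{11}},\qquad c'_j=c_j-\frac{c_1B_{1j}}{B_{11}}\qquad(i,j\ge2)$$

agree on this set with members of $\mathcal F(K)$.

Let $x',y'$ be $x,y$ without their first entries. Then $B'x'=b'$, $y'B'=c'$, and $cx=c_1b_1/B_{11}+c'x'$. The induction hypothesis applies to $c'x'$. □

**Lemma 4** *A bounded function that satisfies a Mills identity on $S$ is, on $S$, a selection from finitely many members of $\mathcal F(K)$.*

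**Proof:** Construct $V$ with the terms $\lambda$ and $s$ absent, and fix a basis of $V$. In this basis, let $B(\theta)$ be the matrix of the map $\xi\mapsto(\eta,\ w-D(\theta)v)$, and let $c$ be the row vector of $\xi\mapsto\phi$. Put $b=(1,0,\dots,0)^T$.

The coordinate vector $x(\theta)$ of $\xi(\theta)$ is bounded, and it satisfies $Bx=b$ and $cx=f$. By (2), the bounded vector $y(\theta)=(f(\theta),u(\theta))$ satisfies $yB=c$. Apply Lemma 3. □

Thus (d) ⇒ (c) will follow from Theorem 2.

## 4 Continuous Selections

The difficulty in Theorem 2 is at points where several pieces meet, possibly tangentially. We shall magnify the differences between the pieces by blowing up. Because the parallel sum is homogeneous, a formula found after the magnification can be brought back.

Varieties are smooth, irreducible and defined over $\mathbb R$. Points are real points, and germs refer to the Euclidean topology. A function is *regular* at $p$ if, in affine coordinates, it is a quotient of polynomials whose denominator is nonzero at $p$. *Local parameters* $t_1,\dots,t_k$ are regular functions that vanish at $p$ and have independent differentials there. They serve as coordinates near $p$.

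A *corner* at $p$ is the germ of a set

$$O=\{t_i>0\ \text{ for all } i\in J\},\qquad J\subseteq\{1,\dots,k\}.$$

For example, the interior of a box defines a corner at each point of the box. Let $\mathcal F(O)$ be the smallest formula class of germs on $O$ that contains the functions regular at $p$. Lemma 1 holds for germs with the same proof.

We use the following form of Hironaka's theorem [8]. It is the resolution of a marked ideal with mark 1; see [9, Chapter 3] or [19].

**Resolution Theorem** *Let $I_0$ be a nonzero coherent ideal sheaf on a variety $X_0$, and let $E_0$ be a simple normal crossing divisor. There is a finite sequence of blow-ups $X_{l+1}\to X_l$, with smooth centers $Z_l$, that has the following properties.*

1. *$I_l$ vanishes on $Z_l$, and the pullback of $I_l$ is $I_{l+1}$ times the ideal of the exceptional divisor.*
2. *$Z_l$ has simple normal crossings with $E_l$, and the preimage $E_{l+1}$ of $E_l\cup Z_l$ is a simple normal crossing divisor.*
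3. *The last ideal in the sequence is the unit ideal.*

The first statement of property 2 means that, in suitable local parameters, the components of $E_l$ are coordinate hyperplanes and $Z_l$ is a coordinate subspace. A center may have codimension one. In that case the blow-up is an isomorphism and only the ideal changes.

First consider a single blow-up. Let $O$ be the corner above, and let $Z=\{t_i=0 \text{ for all } i\in H\}$ with $H\ne\emptyset$. Put $\rho=\max_{i\in H}|t_i|$. The *direction* $t_H/\rho$ of a point of $O\setminus Z$ lies in the compact set

$$\Omega=\{\omega\in\mathbb R^H:\ \|\omega\|_\infty=1,\ \ \omega_i\ge0\text{ for }i\in H\cap J\}.$$

For $\omega\in\Omega$, choose $h$ with $|\omega_h|=1$, and put $e_\omega=\omega_ht_h$. The blow-up along $Z$ has a point $p_\omega$ over $p$ with local parameters

$$e_\omega,\qquad t_i/e_\omega-\omega_i\quad(i\in H,\ i\ne h),\qquad t_i\quad(i\notin H).$$

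The exceptional divisor is $e_\omega=0$. Define the corner $O_\omega$ at $p_\omega$ by

$$e_\omega>0,\qquad t_i/e_\omega>0\quad(i\in H\cap J,\ \omega_i=0),\qquad t_i>0\quad(i\in J\setminus H).$$

The blow-up map identifies $O_\omega$ with the points of $O\setminus Z$ that are near $p$ and have direction near $\omega$. We use the same symbol for a function and its pullback.

**Lemma 5** *If $f$ is continuous on $O$, and $f/e_\omega\in\mathcal F(O_\omega)$ for every $\omega\in\Omega$, then $f\in\mathcal F(O)$.*

**Proof:** Let $\mathcal C$ be the set of bounded germs $\phi$ on $O\setminus Z$ for which $\rho\phi$ is the restriction of a member of $\mathcal F(O)$. We have $\rho\in\mathcal F(O)$ and $\rho\,(\phi:\psi)=(\rho\phi):(\rho\psi)$. So $\mathcal C$ is a formula class. It contains the functions regular at $p$, and it contains $t_i/\rho$ for $i\in H$.

A function regular at $p_\omega$ is a quotient of polynomials in the ratios

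$$t_i/e_\omega=(t_i/\rho)\big/(e_\omega/\rho),\qquad i\in H,$$

with coefficients regular at $p$ and denominator nonzero at $p_\omega$. On $O_\omega$, the function $e_\omega/\rho$ tends to 1 at $p_\omega$. By Lemma 1(3), each function regular at $p_\omega$ agrees on $O_\omega$ with a member of $\mathcal C$. The same is then true of each member of $\mathcal F(O_\omega)$, and hence of $f/\rho=(e_\omega/\rho)(f/e_\omega)$.

Thus there are $\phi_\omega\in\mathcal C$ and $\varepsilon_\omega>0$ such that $f/\rho=\phi_\omega$ at all points of $O\setminus Z$ near $p$ with $\|t_H/\rho-\omega\|_\infty<\varepsilon_\omega$. Finitely many of the balls of radius $\varepsilon_\omega/2$ cover $\Omega$. Lemma 1(4), with the weights

$$\max\{0,\ \varepsilon_\omega-\|t_H/\rho-\omega\|_\infty\},$$

gives $f/\rho\in\mathcal C$. So $f$ agrees with a member of $\mathcal F(O)$ on $O\setminus Z$, and by continuity on $O$. □

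Next we need a measure of how singular a formula is. A *gate* is either the function $|\alpha|$ on $\mathbb R$, or the function $\alpha:\beta$ on the quadrant $\alpha,\beta\ge0$. A general parallel sum is a composition of three gates. Each gate is continuous and positively homogeneous. Near any nonzero argument, it agrees with a regular function.

A *tower of height $r$* on $O$ is a sequence of germs $q=(q_1,\dots,q_r)$ of the form

$$q_j=\Gamma_j\big(R_j(\,\cdot\,,q_1,\dots,q_{j-1})\big).$$

Here $\Gamma_j$ is a gate, the dot stands for the point of $O$, and $R_j$ is a function, or pair of functions, regular at $(p,q_1(p),\dots,q_{j-1}(p))$. The notation $q_j(p)$ means the limit at $p$, which exists by induction.

The tower *expresses* the germs $G(\cdot,q)$ with $G$ regular at $(p,q(p))$. Any finite subset of $\mathcal F(O)$ is expressed by some tower.

**Lemma 6** *On any corner $O$, every continuous selection $f$ from finitely many germs expressed by a tower belongs to $\mathcal F(O)$.*

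**Proof:** Let the germs be $G_i(\cdot,q)$ for $i=1,\dots,N$, and let the tower have height $r$. We use induction on $r+N$, over all varieties and corners. There are two situations in which this number can be lowered at once.

- **(A)** *The argument of some gate has a nonzero limit at $p$.* That gate agrees with a regular function. Substituting this function in the later expressions lowers $r$.
- **(B)** *Two of the germs have different limits at $p$.* Choose disjoint open intervals around the distinct limits. Near $p$, the values of $f$ lie in their union. The corner has arbitrarily small connected representatives, so $f$ stays in one interval. The germs with other limits can be discarded, which lowers $N$.

Suppose neither applies. Then $q(p)=0$, every $R_j(p,0)$ is zero, and the numbers $G_i(p,0)$ are equal. Subtract the regular function $G_1(\cdot,0)$ from $f$ and from every $G_i$. Now $G_1(\cdot,0)$ is identically zero, and $G_i(p,0)=0$ for all $i$.

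Let $I$ be the ideal generated by all the $G_i(\cdot,0)$ and all components of the $R_j(\cdot,0)$. It vanishes at $p$. If $I=0$, then $q_1,\dots,q_r$ vanish identically in turn, so $f=0$ and we are done.

Otherwise, restrict to a Zariski neighborhood $X_0$ of $p$ on which the generators are regular and $E_0=\{\prod_{i\in J}t_i=0\}$ has simple normal crossings. Apply the Resolution Theorem with $I_0=I$.

*Following the corner through the blow-ups.* At level $l$ we define pairs $(O',\mu)$ with these properties:

- $O'$ is a corner at a point $p'\in X_l$ over $p$, and it maps into $O$;
- the parameters that define $O'$ are equations of components of $E_l$;
- $\mu$ is regular at $p'$ and positive on $O'$, and the pullback of $I$ at $p'$ is $\mu I_l$.

Level 0 has the single pair $(O,1)$. If $p'\notin Z_l$, the pair passes unchanged to the next level. If $p'\in Z_l$, property 2 provides local parameters that include those defining $O'$ and make $Z_l$ a coordinate subspace. The successors of the pair are then $(O'_\omega,\ \mu e_\omega)$ for $\omega\in\Omega$. They have the three listed properties, by properties 1 and 2 of the Resolution Theorem.

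The function $f/\mu$ is continuous on each $O'$. By Lemma 5, applied from the last level backward, it suffices to prove $f/\mu\in\mathcal F(O')$ for each pair at the last level.

*The last level.* Here $\mu$ generates the pullback of $I$, so $\mu(p')=0$. Let $W$ be any of the $R_j$ or $G_i$, and write

$$W(\cdot,w)=W(\cdot,0)+\sum_a w_aW_a(\cdot,w),$$

with each $W_a$ regular at $(p,0)$. Then

$$\widetilde W(\cdot,w)\ \stackrel{\rm def}{=}\ \frac{W(\cdot,\mu w)}{\mu}\ =\ \frac{W(\cdot,0)}{\mu}+\sum_a w_aW_a(\cdot,\mu w)$$

is regular at $(p',w)$ for every real $w$.

By homogeneity, $\tilde q=q/\mu$ is a tower of height $r$ on $O'$, with the same gates and with $\widetilde R_j$ in place of $R_j$. The function $f/\mu$ is a continuous selection from the $N$ germs $\widetilde G_i(\cdot,\tilde q)$.

The functions $\widetilde W(\cdot,0)$ generate the unit ideal at $p'$, so one of them is nonzero there. If some $\widetilde R_j(p',0)$ is nonzero, take the first such $j$. Then $\tilde q_1,\dots,\tilde q_{j-1}$ tend to zero, the argument of gate $j$ has a nonzero limit, and (A) applies on $O'$.

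If every $\widetilde R_j(p',0)$ is zero, then $\tilde q(p')=0$ and some $\widetilde G_i(p',0)$ is nonzero. Since $\widetilde G_1(p',0)=0$, (B) applies on $O'$.

In both cases the induction hypothesis gives $f/\mu\in\mathcal F(O')$. □

**Proof of Theorems 1 and 2:** Let $f$ be a continuous selection from finitely many members of $\mathcal F(K)$, and let $p\in K$. Apply Lemma 6 to the corner that the interior of $K$ defines at $p$. There, $f$ equals a formula in rational functions that are regular at $p$.

By Lemma 1(3), each of these rational functions agrees near $p$ with a member of $\mathcal F(K)$. Hence so does $f$, first in the interior of $K$ and then, by continuity, up to the boundary. Membership is local, so Theorem 2 follows. With Lemma 4 it gives (d) ⇒ (c), which completes the proof of Theorem 1. □

**Corollary 2.1** *Every continuous selection from finitely many polynomials on a box in $\mathbb R^k$ is the value of a matrix game whose entries are affine in $\theta$.*

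**Proof:** Polynomials lie in $\mathcal F(K)$. Apply Theorem 2 and Lemma 2. □

Call a formula *homogeneous* if it is built from linear functions, without constant terms, by linear combinations and parallel sums.

**Corollary 2.2** *For each $m$ and $n$, a single homogeneous formula in the entries of $M$ equals $\operatorname{val}M$ for all real $m\times n$ matrices $M$.*

**Proof:** Theorem 1 gives a formula valid on $[-1,1]^{m\times n}$. Replace the constant function 1 in it by $\rho=\max|M_{ij}|$. For $M\neq0$, the new formula equals $\rho\operatorname{val}(M/\rho)=\operatorname{val}M$. Both sides vanish at $M=0$. □

## 5 Marginal Values

Mills' theorem says that the limit of a difference quotient is the value of a game. The difference quotient is itself such a value, jointly in the step and the direction.

**Theorem 3** *Let $f\in\mathcal F(K)$ and $p\in K$. Let $K'=[0,t_0]\times Q$ be a box, and let $\delta$ be an affine map with $p+t\,\delta(w)\in K$ for all $(t,w)\in K'$. Then*

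$$\tilde f(t,w)=\frac{f(p+t\,\delta(w))-f(p)}{t}\qquad(t>0)$$

*extends to a member of $\mathcal F(K')$.*

**Proof:** The function $f(p+t\,\delta(w))$ belongs to $\mathcal F(K')$, since that class contains the polynomials. By Lemma 1(3) and locality, only small $t$ needs attention.

Use induction on the formula for $f$. Affine functions and linear combinations are immediate. Let $f=\Gamma(a)$ for a gate $\Gamma$, where the claim is known for the components of $a$.

If $a(p)=0$, then $\tilde f=\Gamma(\tilde a)$ by homogeneity. Otherwise, near $a(p)$ we have

$$\Gamma(a)-\Gamma(a(p))=\sum_i\,(a_i-a_i(p))\,W_i(a),$$

with each $W_i$ regular at $a(p)$. So $\tilde f=\sum_i\tilde a_i\,W_i(a(p+t\,\delta(w)))$ for small $t$, and Lemma 1(3) applies. □

**Corollary 3.1** *A function on $\mathbb R^k$ is the directional derivative $\delta\mapsto Dz(p;\delta)$ of some LP with polynomial data and bounded optima on a box around $p$ if, and only if, it is given by a homogeneous formula.*

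**Proof:** Set $t=0$ in the preceding induction. Each affine function becomes linear, and each gate either remains a gate or becomes a linear combination. Conversely, a homogeneous formula is a value function by Theorem 1, and it is its own directional derivative at the origin. □

Call $f$ *piecewise rational* if there is a nonzero polynomial $P$ such that, on each connected component of $\operatorname{int}K\setminus\{P=0\}$, $f$ is a polynomial divided by a power of $P$.

Every value function is piecewise rational. Take $P$ to be the product of those minors of $\begin{pmatrix}A&b\\c&0\end{pmatrix}$ that are not identically zero. Their signs determine the optimal bases, and Cramer's rule gives the value.

For $k=1$, every continuous piecewise rational function is in $\mathcal F(K)$. Its pieces are bounded, hence regular at their endpoints, and Lemma 6 applies at each point.

For $k=2$ there is a further condition. Let $f$ be continuous on a rectangle. A *quotient* of $f$ is a function $\tilde f(t,w)$ as in Theorem 3, with $\delta(w)=(\pm1,w)$ or $\delta(w)=(w,\pm1)$. If it extends continuously to its own rectangle $K'$, we can take quotients again. Say that $f$ *passes the quotient test* if the continuous extension exists at every stage of every finite sequence of quotients.

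**Theorem 4** *A continuous function on a rectangle $K\subset\mathbb R^2$ is the optimal value of an LP with polynomial data and bounded optima on $K$ if, and only if, it is piecewise rational and passes the quotient test.*

**Proof:** Necessity follows from Theorems 1 and 3 and the remark on minors. For sufficiency, fix $p\in K$, and let $O$ be the corner that $\operatorname{int}K$ defines at $p$. As in the proof of Theorem 2, it is enough to show that $f\in\mathcal F(O)$.

Multiply $P$ by linear factors so that it vanishes at $p$ and on the sides of $K$. By embedded resolution of plane curves [9, Chapter 1], there is an $n$ with the following property. At every point reached from $p$ by $n$ successive point blow-ups, $P$ is a unit times a monomial in suitable local parameters. (Once this holds at a point, further point blow-ups preserve it.)

Consider the construction before Lemma 5 with $Z=\{p\}$. Each $O_\omega$ is the corner of a rectangle in coordinates $(t,w)$, and $(f-f(p))/e_\omega$ is a quotient of $f$ on that rectangle. The test lets us repeat this construction $n$ times. By Lemma 5, it suffices to show that each resulting $n$-fold quotient $f'$, on its corner $O'$ at $p'$, belongs to $\mathcal F(O')$.

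We have $f=g+\mu f'$, where $g$ is regular at $p'$ and $\mu$ is the product of the successive functions $e_\omega$. Choose local parameters $t_1,t_2$ at $p'$ in which $P$ is a unit times a monomial. The zero set of $\mu$ and the boundary curves of $O'$ lie over $p$ or over the sides of $K$. So they are contained in $\{P=0\}$. Consequently $\mu$ is a unit times a monomial, and $O'$ with the axes removed is a union of open quadrants.

On each of these quadrants, $f$ is given by one of its rational pieces. Hence $f'$ is a regular function divided by a monomial there. If $t_i$ occurs in the denominator, boundedness of $f'$ forces the numerator to vanish on a half of the axis $t_i=0$. The numerator is then divisible by $t_i$. Repeated cancellation shows that $f'$ agrees on the quadrant with a function regular at $p'$.

Thus $f'$ is a continuous selection from at most four regular functions. Lemma 6 gives $f'\in\mathcal F(O')$. □

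## 6 An Example

On $K=[0,1]^2$, consider the one-row programs

$$\min\{x:\ x\ge0,\ \ (\theta_1^{\,j}+\theta_2^2)\,x\ge\theta_2^3\},\qquad j=3,4.$$

Their optimal values are

$$z_j(\theta)=\frac{\theta_2^3}{\theta_1^{\,j}+\theta_2^2},\qquad z_j(0)=0.$$

In both programs the price is $1/(\theta_1^{\,j}+\theta_2^2)$ when $\theta_2>0$, so it is unbounded near the origin. We ask whether a different model could have the same value function and bounded optima.

The classical conditions do not distinguish the two cases. Put $T=\theta_1^{\,j}+\theta_2^2$. Away from the origin,

$$\left|\frac{\partial z_j}{\partial\theta_1}\right|=\frac{j\,\theta_1^{\,j-1}\theta_2^3}{T^2}\le j\,T^{1/2-1/j},\qquad 0\le\frac{\partial z_j}{\partial\theta_2}=\frac{\theta_2^4+3\theta_1^{\,j}\theta_2^2}{T^2}\le\frac32 .$$

So both functions are rational and Lipschitz. At the origin, both have the linear directional derivative $\delta\mapsto\delta_2$.

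For $j=4$, the unbounded price can be removed. Put $\alpha=\theta_1^2$, $\beta=\theta_2$ and $\rho=\alpha+\beta$. Away from the origin,

$$\gamma=\frac{\alpha^2}{\rho}+\frac{\beta^2}{\rho}\ \ge\ \frac\rho2,\qquad z_4=\frac{\beta\cdot(\beta^2/\rho)}{\gamma}.$$

Each division is of the kind in Lemma 1(2), and the value at the origin is fixed by continuity. So $z_4\in\mathcal F(K)$, and it is the value of an affine matrix game.

For $j=3$, take the quotient at the origin with $\theta=(t,tw)$:

$$\tilde z_3(t,w)=\frac{w^3}{t+w^2}.$$

This extends continuously to $[0,1]^2$, with value 0 at the origin. Take a second quotient there, with $(t,w)=(t'w',t')$:

$$\frac{\tilde z_3(t'w',t')}{t'}=\frac{t'}{t'+w'}.$$

This has no limit at the origin, so $z_3$ fails the test. No LP with polynomial data and optimal value $z_3$ has bounded optima on $K$, however many rows and columns it has.

## 7 Concluding Comments

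The value functions of right-hand side variation are described by affine functions and maxima. For matrix variation on a box with bounded optima, one more operation is enough, and it is already present in a $2\times2$ game. Changes in the optimal partition impose no condition beyond continuity. The restrictions lie within the regions where the partition is constant, and the finite form of Mills' formula expresses all of them.

Two questions remain. Our proof gives no useful bound on the length of the formula in Corollary 2.2, and we do not know whether a number of operations polynomial in $m$ and $n$ suffices. Also, although Theorem 1 holds for every $k$, the quotient test is proved complete only for two parameters. We do not know whether, for $k\ge3$, it is enough to apply that test along all polynomially parametrized surfaces.
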